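# A Kraft-Type Sum Sets the Rate of Quantized Asynchronous Federated Learning: Globally Smooth Objectives, Fixed Schedules, High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Gao, Liang, and Chiasserini recently gave a convergence bound for asynchronous federated learning (FL) with quantized uploads. It assumes bounded gradients and bounded staleness, and it has an error floor when the quantization range is fixed. We determine the best possible bound when only the global objective is assumed smooth and the gradient noise has bounded variance. Participation and bit widths may be arbitrary, provided that they are independent of the data. Call an interval of rounds complete if $\sum_k4^{-B_k}$ plus a sampling term is at most $1/2$, where $B_k$ is the number of bits per weight uploaded by device $k$ in the interval. We propose a phase quantization scheme, using shared randomness, whose rate is governed by the number of disjoint complete intervals. It has no error floor and needs no bound on gradients, heterogeneity, local smoothness, or staleness. In sufficiently high dimension, we prove that no protocol does better by more than an absolute constant factor, on any such schedule. In particular, for this problem class with $K$ devices and exact gradients, a common width of order $\log K$ bits per weight is necessary and sufficient to retain the unquantized worst-case rate.**

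***Index Terms*—Federated learning, asynchronous aggregation, quantization, minimax rate.**

## I. Introduction

Federated learning lets edge devices train a common model while their data stay local. Since the devices differ in speed and channel quality, the server often proceeds with whichever updates are ready. Since the uplink is slow, these updates are quantized. A system must therefore decide who uploads in each round and with how many bits, and a convergence theorem should say what these decisions cost.

Li *et al.* [1, Theorem 1] charge each round for its quantization variance, amplified by the maximum staleness. They then choose bit widths by minimizing this charge. This paper asks for the smallest error that any method can guarantee with the same participants and payloads.

### A. Related Works

Buffered asynchronous aggregation was analyzed in [2]. For unquantized asynchronous SGD, the dependence on the maximum delay was weakened in [3] and removed for constant step sizes in [4]. With heterogeneous data, unequal participation biases such methods [5]. Malenia SGD avoids the bias by collecting gradients at one point until a harmonic-mean criterion is met [6], also under arbitrary computation dynamics [7]. It is the closest unquantized counterpart of our scheme, and our sampling term is its criterion.

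The compressed asynchronous methods of [8], [9] assume smooth local objectives, bounded heterogeneity, and bounded staleness. MARINA [10] and M4 [11] allow unbounded heterogeneity, but they compress differences of local gradients and so rely on local smoothness. Shadowheart SGD [12] treats homogeneous data. The nonconvex lower bounds in [12]–[14] restrict the compressors and the algorithms. The bounds in [15], [16] allow arbitrary encoders, but they are proved on convex quadratics.

Several of our tools have earlier sources:

- **Quantization.** Encoding residues so that only a sum is recovered goes back to Körner and Marton [17]. Bonawitz *et al.* [18] let updates wrap around in secure aggregation and tune the range from the wrapped sum. We also use subtractive dithering [19] and zooming [20].
- **Estimation bound.** A factor $\log K$ is known for exact multiparty addition problems [21]. Our proof combines the Fisher information method of [22], its conversion to mutual information [23], the weighting behind Stam's inequality [24], and a choice of scale in the spirit of Hochman [25].
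- **Hard objective.** Random rotations and soft projections come from [26], [27]. Peng *et al.* [28] spread hidden directions over the components of a finite sum to bound oracle calls.

### B. Motivations and Contributions

The analysis of [1] states smoothness only for the global objective. Under this assumption a local gradient can change arbitrarily between nearby points, so difference compression does not help. Direct quantization instead makes an error proportional to the local gradients, which need not vanish at a stationary point. We overcome both difficulties and obtain the following results for data-independent schedules.

- We give a convergence bound without an error floor, a gradient bound, or a staleness bound (Theorem 1). It holds in every dimension.
- We prove a matching lower bound for each schedule, in high dimension, against arbitrary interactive protocols (Theorem 2). To our knowledge, this is the first tight rate for arbitrary per-device, per-round bit widths.
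- We derive the worst-case rate in terms of staleness and bit width, and an order-optimal bit allocation for unequal links (Corollaries 1 and 2).

Our scheme keeps the participants and payloads of [1] but changes the quantizer and the aggregation rule. Some change is unavoidable, because the bound of [1], as stated, can fail under unequal participation (Proposition 1).

Section II describes the model and the scheme, Section III states the main theorems, and Section IV treats bit allocation. Section V concludes. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**TABLE I. Main Notations**

| Notation | Definition |
|---|---|
| $K,\ T,\ J$ | Numbers of devices, rounds, and model weights |
| $\mathcal K_t,\ u_t^k$ | Participants of round $t$ and their payloads in bits |
| $\tau$ | Stochastic gradients computed per participation |
| $B_k(I),\ n_k(I)$ | Bits per weight and gradients of device $k$ in interval $I$ |
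| $N_\varepsilon$ | Maximum number of disjoint complete intervals |

## II. System Model

A server and $K\ge2$ devices seek a stationary point of
$$F(w)=\frac1K\sum_{k=1}^KF_k(w),\qquad w\in\mathbb R^J,$$
starting from $w_0$. Device $k$ accesses its differentiable objective $F_k$ through a stochastic gradient oracle.

### A. Asynchronous Federated Learning

In round $t\in\{1,\dots,T\}$, each device $k\in\mathcal K_t$ uploads $u_t^k$ bits and then receives a message from the server. It makes $\tau$ oracle calls before its first participation and between any two consecutive ones. As in [1], the downlink is not charged. In [1], $u_t^k=J(q_t^k+1)+z_0$, where $q_t^k\ge1$ is the bit width and $z_0$ is a header length.

We call $(\mathcal K_t,u_t^k)_{t,k}$ the *schedule* and treat it as fixed. By conditioning, this covers random schedules driven by channels and computing speeds, as long as they are independent of the data and of the randomness used in learning.

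A *protocol* chooses each query point and uploaded bit as an arbitrary measurable function of the information available to the device. Shared randomness is allowed. After round $T$, the server outputs a model $\hat w$.

### B. Complete Intervals

For an interval $I$ of rounds, let
$$B_k(I)=\frac1J\sum_{t\in I:\,k\in\mathcal K_t}u_t^k,\qquad n_k(I)=\tau\,\big|\{t\in I:k\in\mathcal K_t\}\big|.$$
Given the noise level $\sigma^2$ and an accuracy $\varepsilon>0$, call $I$ *complete* if every device participates in $I$ and
$$\sum_{k=1}^K\left[4^{-B_k(I)}+\frac{\sigma^2}{K^2\varepsilon\,n_k(I)}\right]\le\frac12. \tag{1}$$
The first part of (1) has the form of Kraft's inequality.

Let $N_\varepsilon$ be the maximum number of disjoint complete intervals. Enlarging an interval preserves completeness. The server therefore obtains $N_\varepsilon$ intervals online by closing each one as soon as (1) holds.

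### C. Model Quantization and Aggregation

Each device quantizes the phases of random projections of its gradient. Phases add modulo $2\pi$, so the server recovers noisy phases of the average gradient, however large the local gradients are. A scale $v$ tracks the squared norm of this average.

Let $\beta\le1/4$ be the absolute constant fixed in Appendix A, and let $r=\lceil\beta^{-2}\rceil$.

**Algorithm 1 (Phase-quantized asynchronous FL).** Start from $w=w_0$ and $v=\varepsilon+2L\Delta$, with $L$ and $\Delta$ as in Assumption 1 below. Each step uses the next $2r+2$ complete intervals. It also uses fresh, independent, shared variables $a_j\sim\mathcal N(0,I_J)$ and $o_{k,j}\sim\mathrm{Unif}[0,1)$, for $j\le J$ and $k\le K$.

1. *Announce (one interval).* Every device receives $(w,v)$.
2. *Sample ($r$ intervals, with union $I$).* Device $k$ computes $n_k(I)$ stochastic gradients at $w$. Let $g_k$ be their mean.
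3. *Close (one interval).* Every device learns that sampling has ended and forms
$$p_{k,j}=\left(\frac{\langle a_j,g_k\rangle}{2\pi K\sqrt v}+o_{k,j}\right)\bmod1.$$
4. *Upload ($r$ intervals, with union $I'$).* Device $k$ streams the first binary digits of all its $p_{k,j}$, then the second digits, and so on. The server keeps $b_k=\lfloor B_k(I')\rfloor$ digits of each and takes the midpoint $\hat p_{k,j}$ of the resulting dyadic interval.
5. *Update.* The server computes $\phi_j=2\pi\sum_k(\hat p_{k,j}-o_{k,j})$ and
$$\hat s=\frac1J\sum_ja_j\sin\phi_j,\qquad\hat c=\frac1J\sum_j\cos\phi_j.$$
It then sets
$$w^+=w-\frac{\beta^2\sqrt v}{L}\,\hat s,\qquad v^+=\max\Big\{\varepsilon,\ v\big(1+\beta(e^{-1/2}-\hat c)\big)\Big\}. \tag{2}$$

No norm or range is uploaded.

## III. Convergence Analysis

### A. Upper Bound

We keep the first two of the four assumptions in [1].

**Assumption 1 (Global smoothness).** *$\nabla F$ is $L$-Lipschitz and $F(w_0)-\inf F\le\Delta$, where $L,\Delta>0$.*

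**Assumption 2 (Gradient noise).** *Each oracle call of device $k$ uses an independent sample and returns an unbiased estimate of $\nabla F_k$ with variance at most $\sigma^2$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $J\ge1$, every fixed schedule, and every $\varepsilon>0$, Algorithm 1 completes $n=\lfloor N_\varepsilon/(2r+2)\rfloor$ steps, and its models $w_0,\dots,w_n$ satisfy*
$$\frac1{n+1}\sum_{i=0}^n\mathbb E\|\nabla F(w_i)\|^2\le C\left(\varepsilon+\frac{L\Delta}{1+N_\varepsilon}\right). \tag{3}$$

*Proof:* See Appendix A.

With $\varepsilon$ tuned to the schedule, a uniformly chosen model thus has error at most $C\mathcal R$, where
$$\mathcal R=\inf_{\varepsilon>0}\left\{\varepsilon+\frac{L\Delta}{1+N_\varepsilon}\right\}. \tag{4}$$

### B. Matching Lower Bound

**Theorem 2.** *Fix a schedule and parameters $L,\Delta,\sigma$, and let $\bar N=\sup_\varepsilon N_\varepsilon\le T$. Suppose that*
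$$J\ge C(1+\bar N)\ln(K\tau T). \tag{5}$$
*For every protocol, even one that knows the schedule in advance, there is an instance satisfying Assumptions 1 and 2 on which*
$$\mathbb E\|\nabla F(\hat w)\|^2\ge c\,\mathcal R.$$
*The stochastic gradients of this instance have second moment at most $\sigma^2+C(L\Delta+K^3\mathcal R)$ everywhere.*

*Proof:* See Appendices B and C.

Under (5), the minimax error of each schedule is therefore of order $\mathcal R$. Restoring the gradient bound $G^2$ of [1] does not change this when $G^2\ge\sigma^2+C(L\Delta+K^3\mathcal R)$.

The local objectives of the hard instance are not required to be $L$-smooth. Theorem 2 makes no claim about that smaller class, on which difference compression can save bits [10].

### C. Comparison with the Earlier Bound

With unit global step size and local step size $\eta\le1/(2\tau L)$, the bound stated in [1] for the average squared gradient norm is
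$$\frac{2\Delta}{T\eta\tau}+2\eta\tau L\sigma^2+2\eta^2\tau^2L^2(\sigma^2+G^2)(2s_{\max}^2+1)+\frac{JL}{4T\eta\tau}\sum_t(1+2L\eta\tau s_{\max}m_t)C_t. \tag{6}$$
Here $s_{\max}$ is the maximum staleness and $m_t=\min(s_{\max},T-t)$. The quantity $C_t$ is the mean of $\delta_{t,k}^2/(2^{q_t^k}-1)^2$ over $\mathcal K_t$, where $\delta_{t,k}$ is the quantization range.

For fixed positive ranges, fixed bit widths, and $G>0$, no choice of $\eta$ sends (6) to zero. In contrast, $\mathcal R\to0$ as $T\to\infty$ whenever every device keeps uploading. Moreover, (6) needs a further condition on participation, because of the bias discussed in [5].

**Proposition 1.** *There are an instance and a schedule satisfying all four assumptions of [1] on which the update rule of [1] violates (6).*

*Proof:* Take $K=2$, $J=\tau=1$, $\sigma=0$, and
$$F(w)=\tfrac16\sqrt{1+w^2},\qquad F_1(w)=F(w)-w,\qquad F_2(w)=F(w)+w.$$
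Device 2 uploads in rounds divisible by three, and device 1 in all other rounds. Gradients and staleness are bounded. Use the range $[0,2\eta]$ and $q_t^k=5$, so that each quantization error is at most $\eta/12$.

The rule of [1] adds the quantized local step to the model. After $t$ rounds, the model has therefore increased by at least $\eta t(\frac13-\frac16-\frac1{12})$. Hence the average squared gradient tends to $1/36$ for every $\eta>0$. The limit of (6) is $O(\eta)$, which is smaller for small $\eta$. ∎

## IV. Quantization Bit Width and Device Scheduling

### A. Bounded Staleness and a Common Bit Width

**Corollary 1.** *Suppose that every device participates in every window of $S=s_{\max}+1$ rounds and that each payload has at least $qJ$ bits, with $q\ge1$. Then*
$$\mathcal R\le C\min\left\{L\Delta,\ \frac{L\Delta S}{T}\Big(1+\frac{\log K}{q}\Big)+\sqrt{\frac{L\Delta\sigma^2S}{K\tau T}}\right\}. \tag{7}$$
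*The reverse inequality, with $c$ in place of $C$, holds for some such schedule with payloads $J(q+1)+z_0$ and $z_0\le J$.*

*Proof:* Clearly $\mathcal R\le L\Delta$. Any $pS$ consecutive rounds are complete when
$$p=\left\lceil\frac{\log_4(4K)}q+\frac{4\sigma^2}{K\tau\varepsilon}\right\rceil.$$
Thus $1+N_\varepsilon\ge T/(pS)$, and minimizing over $\varepsilon$ gives (7).

For the converse, let device 1 participate in every round and the others in rounds divisible by $S$. Each payload has at most $3qJ$ bits. By (1), a complete interval contains at least
$$p'=\max\left\{1,\ \frac{\log_4K}{3q},\ \frac{\sigma^2}{K\tau\varepsilon}\right\}$$
multiples of $S$. Hence $L\Delta/(1+N_\varepsilon)\ge\frac12L\Delta\min\{1,Sp'/T\}$. Minimizing over $\varepsilon$ finishes the proof. ∎

The bit width enters only the $1/T$ term of (7). When $\sigma=0$, $T\ge S\log K$, and (5) holds, a width of order $\log K$ is necessary and sufficient for the unquantized worst-case rate $L\Delta S/T$.

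### B. Bit Allocation over Unequal Links

Suppose that device $k$ occupies a time-shared uplink for $\ell_k>0$ seconds per $J$ bits. Put $\ell=\sum_k\ell_k$ and
$$\mathcal H=\sum_k\ell_k\log_4\frac{2\ell}{\ell_k}.$$

**Corollary 2.** *Let $\sigma=0$ and $\varepsilon\le cL\Delta$. Error $\varepsilon$ can be guaranteed with total uplink time $C\mathcal HL\Delta/\varepsilon$. Every fixed schedule that satisfies (5) and admits this guarantee uses uplink time at least $c\mathcal HL\Delta/\varepsilon$.*

*Proof:* A round in which each device $k$ sends $\lceil\log_4(2\ell/\ell_k)\rceil$ bits per weight is complete and costs at most $3\mathcal H$. Theorem 1 gives the first claim.

By Theorem 2, the guarantee requires $cL\Delta/\varepsilon$ disjoint complete intervals. In each of them $\sum_k2\cdot4^{-B_k}\le1$. Gibbs' inequality with the weights $\ell_k/\ell$ then gives $\sum_k\ell_kB_k\ge\mathcal H$. ∎

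## V. Conclusion

For globally smooth objectives in high dimension, the number of complete intervals determines the minimax error of every fixed schedule up to absolute constants. Bit widths matter through their accumulated values $B_k$ and the sum $\sum_k4^{-B_k}$ over all devices.

Our constants are not optimized, and the Gaussian projections cost $O(J^2)$ operations per device and step. Faster projections and data-dependent schedules remain to be studied.

## Appendix A: Proof of Theorem 1

Consider one step and condition on its initial state $(w,v)$. Write $g=\nabla F(w)$ and $x=\|g\|^2/v$. Until $\beta$ is fixed below, the constants $C$ do not depend on $\beta\le1/4$.

**Lemma 1.** *We have $\mathbb E\|\hat s\|^4\le C$ and*
$$\Big\|\mathbb E\hat s-\frac g{\sqrt v}e^{-x/2}\Big\|\le2\beta,\qquad\big|\mathbb E\hat c-e^{-x/2}\big|\le2\beta.$$

*Proof:* Let $A$ be the matrix with columns $a_j$. Then $\|\hat s\|\le\|A\|/\sqrt J$. The standard Gaussian bound $\mathbb P(\|A\|>2\sqrt J+u)\le e^{-u^2/2}$ gives the fourth moment.

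If $I$ is a disjoint union of complete intervals $I_1,\dots,I_r$, then
$$\sum_k4^{-B_k(I)}\le\prod_{i=1}^r\sum_k4^{-B_k(I_i)}\le2^{-r},\qquad\frac1{n_k(I)}\le\frac1{r^2}\sum_{i=1}^r\frac1{n_k(I_i)}. \tag{8}$$
Put $y=\sum_kg_k/(K\sqrt v)$. By (1), (8), and $v\ge\varepsilon$,
$$\mathbb E\Big\|y-\frac g{\sqrt v}\Big\|^2\le\sum_k\frac{\sigma^2}{K^2v\,n_k(I)}\le\frac1{2r}\le\beta^2. \tag{9}$$

Given the $a_j$ and $g_k$, the dithers make the $p_{k,j}$ independent and uniform. Hence $\phi_j\equiv\langle a_j,y\rangle+e_j\pmod{2\pi}$, where $e_j$ is independent of $(a_j,y)$. It is a sum of independent uniform variables on $[-\pi2^{-b_k},\pi2^{-b_k}]$, so
$$\kappa:=\mathbb Ee^{\mathrm ie_j}=\prod_k\frac{\sin(\pi2^{-b_k})}{\pi2^{-b_k}}\ge1-\frac{\pi^2}6\sum_k4^{-b_k}\ge1-7\cdot2^{-r}\ge1-\beta.$$

The Gaussian characteristic function and its gradient give
$$\mathbb E[\hat c\mid y]=\kappa e^{-\|y\|^2/2},\qquad\mathbb E[\hat s\mid y]=\kappa\,ye^{-\|y\|^2/2}.$$
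Both $e^{-\|y\|^2/2}$ and $ye^{-\|y\|^2/2}$ are bounded by 1 and are 1-Lipschitz in $y$. The claims follow from (9) and $1-\beta\le\kappa\le1$. ∎

We use the potential
$$V=\frac L\beta\big(F(w)-\inf F\big)+v+\frac{\|\nabla F(w)\|^4}{v}$$
and bound the change in each of its terms. Put $\nu=e^{-1/2}-\hat c\in[-1,2]$ and $\bar\nu=e^{-1/2}-e^{-x/2}$. Lemma 1 gives $|\mathbb E\nu-\bar\nu|\le2\beta$.

*First term.* Smoothness and Lemma 1 give
$$\frac L\beta\,\mathbb E[F(w^+)-F(w)]\le-\beta\sqrt v\langle g,\mathbb E\hat s\rangle+\frac{\beta^3v}2\mathbb E\|\hat s\|^2\le-\beta vxe^{-x/2}+C\beta^2v(1+x^2).$$

*Second term.* Since $v(1+\beta\nu)\ge(1-\beta)\varepsilon$, we have $v^+\le v(1+\beta\nu)+\beta\varepsilon$. Thus
$$\mathbb Ev^+-v\le\beta v\bar\nu+2\beta^2v+\beta\varepsilon.$$

*Third term.* Smoothness gives $\|\nabla F(w^+)\|\le\sqrt v(\sqrt x+\beta^2\|\hat s\|)$. Therefore
$$\|\nabla F(w^+)\|^4\le v^2\big[x^2+15\beta^2(x^2+\|\hat s\|^4)\big].$$
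Also $v/v^+\le(1+\beta\nu)^{-1}\le1-\beta\nu+8\beta^2\le2$. It follows that
$$\mathbb E\frac{\|\nabla F(w^+)\|^4}{v^+}-vx^2\le-\beta vx^2\bar\nu+C\beta^2v(1+x^2).$$

Adding the three estimates yields, for an absolute constant $C_1$,
$$\mathbb EV^+-V\le-\beta vD(x)+C_1\beta^2v(1+x^2)+\beta\varepsilon,$$
where
$$D(x)=(x^2-1)(e^{-1/2}-e^{-x/2})+xe^{-x/2}.$$
Both summands of $D$ are nonnegative. The first vanishes only at $x=1$ and the second only at $x=0$. Since $D(x)/(1+x^2)\to e^{-1/2}$ as $x\to\infty$, there is $c_1>0$ with $D(x)\ge c_1(1+x^2)$ on $[0,\infty)$.

Fix $\beta=\min\{1/4,\ c_1/(2C_1)\}$. Using $v(1+x^2)\ge2\|g\|^2$, we obtain
$$\mathbb EV^+\le V-c_1\beta\|\nabla F(w)\|^2+\beta\varepsilon.$$
Because $\|\nabla F(w_0)\|^2\le2L\Delta$, the initial potential is at most $(4+1/\beta)L\Delta+\varepsilon$. The final potential is at least $2\|\nabla F(w_n)\|^2$. Summing over the $n$ steps and using $n+1\ge(N_\varepsilon+1)/(2r+2)$ proves (3). ∎

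## Appendix B: Estimating a Shared Sum

Let $d=\lfloor J/2\rfloor$ and $\rho=1/30$. Fix a device $h$, called the *holder*. Let the *key* $\theta$ and the *shares* $X_k$, $k\ne h$, be independent standard Gaussian vectors in $\mathbb R^d$. Set $X_h=\theta-\sum_{k\ne h}X_k$. The joint density of the shares is proportional to
$$\exp\Big(-\frac12\sum_{k\ne h}\|x_k\|^2-\frac12\Big\|\sum_kx_k\Big\|^2\Big). \tag{10}$$
A list of at most $Q$ points *succeeds* if one of them is within $2\rho\sqrt d$ of $\theta$.

**Lemma 2.** *Let $d\ge\max\{12,2\ln Q\}$ and $\Lambda\ge384/\rho^2$. The list succeeds with probability at most $1/2$ in each of the following cases.*

*(a) The devices broadcast bits in a fixed order. Device $k$ sends at most $b_k$ bits, each a function of $X_k$ and the earlier bits. The list is a function of $X_h$ and the transcript $\Pi$, and*
$$\sum_{k\ne h}4^{-\Lambda b_k/J}>\frac18.$$

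*(b) The list is a function of $n_k\ge1$ copies of each $X_k$, corrupted by independent $\mathcal N(0,a^2I)$ noise, and $\sum_ka^2/n_k\ge1$.*

We use two standard facts about $\zeta\sim\mathcal N(0,I_d)$. Multiplying the maximum of its density by the volume of a ball gives, for every point $u$,
$$\mathbb P\big(\|\zeta-u\|\le\sqrt d/5\big)\le(e/25)^{d/2}\le e^{-d}. \tag{11}$$
The logarithmic Sobolev inequality [29] states that, for smooth bounded $f>0$,
$$\mathbb E[f\ln f]-\mathbb Ef\,\ln\mathbb Ef\le\frac12\,\mathbb E\frac{\|\nabla f\|^2}{f}, \tag{12}$$
where $f$ is evaluated at $\zeta$.

*Proof of (a):* In this proof, $t$ denotes a variance. For a transcript $\pi$, let $A_k(\pi)$ be the set of inputs on which device $k$ sends its bits of $\pi$ in response to the preceding bits. Then $\{\Pi=\pi\}=\prod_kA_k(\pi)$. Define
$$P_{k,\pi,t}(x)=\mathbb P\big(x+\sqrt tZ\in A_k(\pi)\big),\qquad Z\sim\mathcal N(0,I_d).$$
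We discard transcripts for which some $A_k(\pi)$ is null. The remaining functions are smooth and positive.

*Step 1: All scales share one budget.* Fix $k\ne h$ and condition on the other shares $X_{-k}$. By (10), $X_k\sim\mathcal N(\mu,I/2)$ for some $\mu=\mu(X_{-k})$. The sets $A_k(\pi)$ with $\pi$ consistent with $X_{-k}$ partition $\mathbb R^d$ into at most $2^{b_k}$ cells.

For $0<t<1/2$, let $\tilde X\sim\mathcal N(\mu,(\frac12-t)I)$. Summing over these $\pi$, put
$$H_k(t)=-\mathbb E\sum_\pi(P_{k,\pi,t}\ln P_{k,\pi,t})(\tilde X),\qquad\Phi_k(t)=\mathbb E\sum_\pi\frac{\|\nabla P_{k,\pi,t}\|^2}{P_{k,\pi,t}}(\tilde X),$$
where the expectations also average over $X_{-k}$.

Each $P=P_{k,\pi,t}$ solves the heat equation $\partial_tP=\frac12\operatorname{div}\nabla P$, and
$$\operatorname{div}\nabla(P\ln P)=(1+\ln P)\operatorname{div}\nabla P+\frac{\|\nabla P\|^2}{P}.$$
The variance of $\tilde X$ decreases at unit rate, so differentiation gives $H_k'=\Phi_k/2$. Since $H_k$ is a conditional entropy with values in $[0,b_k\ln2]$,
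$$\int_0^{1/2}\Phi_k(t)\,dt\le2b_k\ln2. \tag{13}$$

*Step 2: Choose one scale per device.* Put $t_*=\rho^2/8$. If $b_k>0$, the integral of $1/t$ over $[t_*4^{-\Lambda b_k/J},\,t_*]$ equals $2\Lambda b_k\ln2/J$. By (13), this interval contains a point $t_k$ with
$$t_k\Phi_k(t_k)\le J/\Lambda. \tag{14}$$
If $b_k=0$, then $\Phi_k=0$ and we take $t_k=t_*$.

By hypothesis, $\sum_{k\ne h}t_k>t_*/8$. Since each $t_k\le t_*$, there is a set $\mathcal S\not\ni h$ with
$$t_*/8<t_{\mathcal S}:=\sum_{k\in\mathcal S}t_k\le2t_*.$$
Put $\alpha_k=t_k/t_{\mathcal S}$ for $k\in\mathcal S$.

*Step 3: Decompose the shares.* Given the shares outside $\mathcal S$, those in $\mathcal S$ have covariance $(I+\mathbf1\mathbf1^\top)^{-1}$ in each coordinate, by (10). The matrix $\Sigma=\operatorname{diag}(t_k)+\alpha\alpha^\top/4$ satisfies
$$\operatorname{tr}\big((I+\mathbf1\mathbf1^\top)\Sigma\big)=2t_{\mathcal S}+\frac{\|\alpha\|^2+1}4\le1.$$
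Hence $\Sigma\preceq(I+\mathbf1\mathbf1^\top)^{-1}$. Without changing the law of the shares, we may therefore write
$$X_k=\tilde X_k+\sqrt{t_k}Z_k,\qquad\tilde X_k=Y_k+\frac{\alpha_k}2\zeta\qquad(k\in\mathcal S).$$
All these variables are jointly Gaussian. The vectors $\zeta$ and $Z_k$ are standard, mutually independent, and independent of $\mathcal Y=\big((Y_k)_{k\in\mathcal S},(X_k)_{k\notin\mathcal S}\big)$.

*Step 4: Bound the information about $\zeta$.* We have
$$\mathbb P(\Pi=\pi\mid\mathcal Y,\zeta)=\prod_{k\notin\mathcal S}\mathbf1\{X_k\in A_k(\pi)\}\prod_{k\in\mathcal S}P_{k,\pi,t_k}(\tilde X_k). \tag{15}$$
The score with respect to $\zeta$ is $\frac12\sum_{k\in\mathcal S}\alpha_ks_k$, where $s_k=\nabla\ln P_{k,\Pi,t_k}(\tilde X_k)$.

The right side of (15) sums to one over $\pi$ for arbitrary values of the $\tilde X_k$. Differentiating this identity in $\tilde X_k$ and $\tilde X_l$ shows that $\mathbb E\langle s_k,s_l\rangle=0$ for $k\ne l$.

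Moreover, $Z_k$ is independent of $(\tilde X_k,X_{-k})$. Given $X_{-k}$, the vector $\tilde X_k$ therefore has law $\mathcal N(\mu,(\frac12-t_k)I)$, and so $\mathbb E\|s_k\|^2=\Phi_k(t_k)$.

Apply (12) to each nonzero function (15) of $\zeta$, sum over $\pi$, and average over $\mathcal Y$. By (14), the mutual information satisfies
$$\mathrm I(\zeta;\mathcal Y,\Pi)\le\frac18\sum_{k\in\mathcal S}\alpha_k^2\Phi_k(t_k)\le\frac J{8\Lambda t_{\mathcal S}}\le\frac J{\Lambda t_*}\le\frac d{16}. \tag{16}$$
The last inequality uses $J\le3d$.

*Step 5: Conclude.* The key equals a function of $\mathcal Y$ plus $\zeta/2+\sum_{k\in\mathcal S}\sqrt{t_k}Z_k$. By Markov's inequality, the last sum has norm above $\rho\sqrt d$ with probability at most $1/4$.

Outside that event, success implies the event $E$ that $\zeta$ lies within $6\rho\sqrt d=\sqrt d/5$ of one of $Q$ points determined by $(\mathcal Y,\Pi)$. If $\zeta$ were independent of $(\mathcal Y,\Pi)$, then (11) would bound the probability of $E$ by $Qe^{-d}\le e^{-d/2}$. Data processing for relative entropy therefore gives
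$$\mathbb P(E)\,\frac d2-\ln2\le\mathrm I(\zeta;\mathcal Y,\Pi).$$
By (16) and $d\ge12$, we get $\mathbb P(E)\le1/4$. This proves (a).

*Proof of (b):* In each coordinate, the posterior precision matrix of the shares is
$$\Omega=\operatorname{diag}(\mathbf1\{k\ne h\})+\mathbf1\mathbf1^\top+\operatorname{diag}(n_k/a^2).$$
Take $\alpha_k\propto a^2/n_k$ with $\sum_k\alpha_k=1$. Then $\alpha^\top\Omega\alpha\le3$. By the Cauchy–Schwarz inequality, the posterior variance of each coordinate of $\theta$ is
$$\mathbf1^\top\Omega^{-1}\mathbf1\ge\frac1{\alpha^\top\Omega\alpha}\ge\frac13.$$
The posterior of $\theta$ is an isotropic Gaussian, and $2\sqrt3\rho\le1/5$. By (11), the list succeeds with probability at most $Qe^{-d}\le1/2$. ∎

## Appendix C: Proof of Theorem 2

Put $\varepsilon=c_0\mathcal R$, with a small absolute constant $c_0\le1/2$ chosen last. By (4), $L\Delta/(1+N_\varepsilon)\ge\mathcal R/2$, so
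$$\varepsilon(1+N_\varepsilon)\le2c_0L\Delta. \tag{17}$$
Let $M=64\Lambda(1+N_\varepsilon)$, where $\Lambda$ is an absolute integer fixed in part B. We build an objective with $M$ stages, each of which can be passed only by estimating a new key.

### A. The Hard Instance

Write a point as $(x,y)\in\mathbb R^d\times\mathbb R^d$, ignoring one coordinate if $J$ is odd. Draw a uniformly random orthonormal system $e_1,\dots,e_M$ in $\mathbb R^d$. Independently for each $j\le M$, draw a key $\theta_j$ and shares $X_{j,k}$ as in Appendix B. The holder $h_j$ is device 1 for odd $j$ and device 2 for even $j$. Put $u_j=\theta_j/\sqrt d$.

Let $\mathcal E$ be the event that $\|u_j\|\le2$ and $\|X_{j,k}\|\le2\sqrt{Kd}$ for all $j,k$. Gaussian concentration and (5) give
$$\mathbb P(\mathcal E^c)\le M(K+1)e^{-d/2}\le1/8.$$

Fix a smooth function $\Theta$ that is 0 on $(-\infty,0]$, is 1 on $[1,\infty)$, and has positive derivative in between. Define
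$$\psi(s)=\Theta(s-2),\qquad\chi(s)=\Theta\Big(\frac{s+2}5\Big),\qquad\varphi(s)=C_\varphi\Theta\Big(\frac{s-1}3\Big).$$
Choose $C_\varphi$ so that $\varphi'\ge1+22\sup\Theta'$ on $[2,3]$. Choose $\lambda\in(0,1/12]$ so that $\chi'\ge12\lambda$ on $[-1,2]$.

We need three functions of $y$.

- The bump $U(y)=1-\Theta\big((\|y\|^2-\rho^2)/(3\rho^2)\big)$ equals 1 for $\|y\|\le\rho$ and 0 for $\|y\|\ge2\rho$.
- The map $m(y)=\frac y{\|y\|}\int_0^{\|y\|}(1-\Theta(s-4))\,ds$, with $m(0)=0$, equals $y$ for $\|y\|\le4$. It satisfies $\|m\|\le5$, $\|Dm\|\le1$, and $\|D^2m\|\le C$.
- The Huber function $H$ is defined by $H(0)=0$ and $\nabla H(y)=y\min\{1,4/\|y\|\}$.

For a radius $R$ chosen below, set
$$\omega=\sqrt{1+\|x\|^2/R^2},\qquad p=\frac x\omega,\qquad z_j=\langle e_j,p\rangle,\qquad W_j=(1-\psi(z_j))\prod_{i<j}\psi(z_i).$$
Then $\|p\|<R$, $Dp=(I-pp^\top/R^2)/\omega$, and $\|D^2p\|\le C/R$. Also $W_j\ge0$ and $\sum_jW_j\le1$.

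The normalized local objectives are
$$f_k=\lambda R^2\omega+H(y)-\sum_j\varphi(z_j)-\frac K{\sqrt d}\sum_jW_j\langle X_{j,k},m(y)\rangle-K\sum_{j:\,h_j=k}W_j\,\chi(z_j)\,U(y-u_j). \tag{18}$$
We call the $j$th term of the last sum, including the factor $-K$, *lock $j$*. An oracle call returns the gradient of (18) with each $X_{j,k}$ replaced by $X_{j,k}+aZ_j$. The $Z_j$ are fresh independent standard Gaussian vectors, and the locks are unchanged. This oracle is unbiased.

Since the shares sum to the keys, the average of the $f_k$ is $f=\lambda R^2\omega+H(y)+g(z,y)$, where
$$g=-\sum_j\varphi(z_j)-\sum_jW_j\gamma_j,\qquad\gamma_j=\langle u_j,m(y)\rangle+\chi(z_j)U(y-u_j).$$
On $\mathcal E$ we have $|\gamma_j|\le11$, and the first two derivatives of $\gamma_j$ are bounded by $C$.

**Lemma 3.** *One can choose $R=C\sqrt M$ so that the following hold on $\mathcal E$, with constants independent of $M$, $K$, and $d$.*

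*(i) $f$ is $L_0$-smooth for an absolute constant $L_0$, and $f(0)-\inf f\le CM$.*

*(ii) $\|\nabla f_k\|^2\le C(M+K^3)$, and the oracle variance is at most $CK^2a^2$.*

*(iii) If $z_M<3$, then $\|\nabla f\|\ge c_2:=\min\{\lambda/2,\rho\}$.*

*Proof:* We first show that for every $\xi\in[-1,1]^M$, the function $E=\sum_j\xi_jW_j$ has gradient and Hessian in $z$ of norm at most $C$.

Write $\psi_i=\psi(z_i)$. The function $E$ is multilinear in the $\psi_i$, and
$$\frac{\partial E}{\partial\psi_j}=(\bar\xi_j-\xi_j)\prod_{l<j}\psi_l,$$
where $\bar\xi_j\in[-1,1]$ depends only on the $\psi_l$ with $l>j$. Since $1-\psi$ is nonnegative with bounded second derivative, $(\psi')^2\le C(1-\psi)$. Consequently,
$$\|\nabla_zE\|^2\le C\sum_j(1-\psi_j)\prod_{l<j}\psi_l,\qquad\sum_{i<j}(\partial_{z_i}\partial_{z_j}E)^2\le C\sum_{i<j}(1-\psi_i)(1-\psi_j)\prod_{l<j,\,l\ne i}\psi_l.$$
Consider independent trials with success probabilities $\psi_l$. The summands on the right are the probabilities that the first failure is at $j$, and that the first two failures are at $i$ and $j$. Both sums are thus at most one. The diagonal Hessian entries are at most $2\sup|\psi''|$ in absolute value, which proves the claim.

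Choosing suitable signs $\xi_j$, and then averaging over random signs, gives for every unit direction $e$
$$\sum_j|\partial_eW_j|\le C,\qquad\sum_j|\partial_e^2W_j|\le C,\qquad\sum_j\|\nabla_zW_j\|^2\le C. \tag{19}$$
By the product rule, $\|\nabla^2g\|\le C$ and $\|\nabla_zg\|\le C\sqrt M$. Choose $R=C\sqrt M\ge3$ so that $\|\nabla_zg\|\le\lambda R/2$.

*(i)* Smoothness follows from the chain rule, because $\|\nabla_zg\|\,\|D^2p\|\le C$ and $\nabla(\lambda R^2\omega)=\lambda p$. The functions $\omega$ and $H$ are minimal at zero, and $|g|\le C_\varphi M+11$. This bounds the gap.

*(ii)* The gradient bound follows from (18), (19), and the definition of $\mathcal E$. The variance is at most
$$\frac{K^2a^2}d\sum_j\big(25\|\nabla_zW_j\|^2+dW_j^2\big)\le CK^2a^2.$$

*(iii)* The chain rule gives
$$\nabla_xf=\frac1\omega\sum_j(\partial_{z_j}g)\,e_j+\mu p,\qquad\mu=\lambda-\frac{\langle z,\nabla_zg\rangle}{R^2\omega}\in\Big[\frac\lambda2,\frac{3\lambda}2\Big].$$
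If $\omega\ge2$, then $\|p\|\ge\sqrt3R/2$, so $\|\nabla_xf\|\ge(\sqrt3-1)\lambda R/4\ge\lambda/2$.

Suppose that $\omega<2$, and let $j$ be the first index with $z_j<3$. Then $\psi_i=1$ for $i<j$. The component $\langle e_j,\nabla_xf\rangle=\partial_{z_j}g/\omega+\mu z_j$ is at most $-\lambda/2$ in each of two situations:

- $\partial_{z_j}g\le-12\lambda$;
- $\partial_{z_j}g\le0$ and $z_j\le-1$.

If $2\le z_j<3$, then $\partial_{z_j}g\le-\varphi'(z_j)+22\psi'(z_j)\le-1$, which is the first situation.

If $z_j<2$, then $W_j=1$, all other $W_i$ vanish, and
$$\partial_{z_j}g=-\varphi'(z_j)-\chi'(z_j)U(y-u_j)\le0.$$
For $z_j\le-1$ this is the second situation. For $z_j>-1$ and $\|y-u_j\|\le\rho$ it is the first.

It remains to treat $z_j<2$ and $\|y-u_j\|>\rho$. Here
$$\nabla_yf=\nabla H(y)-Dm(y)^\top u_j+\kappa'(y-u_j),$$
where $\kappa'\ge0$ vanishes for $\|y-u_j\|\ge2\rho$. If $\|y\|\le4$, this vector equals $(1+\kappa')(y-u_j)$ and has norm above $\rho$. If $\|y\|>4$, its norm is at least $4-2$. ∎

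### B. Scaling

Put $\varsigma^2=2\varepsilon/c_2^2$ and
$$F_k(w)=\frac{\varsigma^2L_0}{L}\,f_k\Big(\frac{L(w-w_0)}{\varsigma L_0}\Big).$$
This multiplies gradients by $\varsigma$ and makes $F$ $L$-smooth on $\mathcal E$. By Lemma 3(ii), Assumption 2 holds with
$$a^2=\frac{\sigma^2}{C_2K^2\varepsilon}$$
for an absolute constant $C_2$.

Fix an integer $\Lambda\ge\max\{384/\rho^2,\,4C_2\}$. The initial gap is at most $C\varepsilon M/L$, which by (17) is at most $\Delta$ for small $c_0$. Lemma 3(ii) also gives the second-moment bound in Theorem 2. The scaling is deterministic, so we continue in normalized coordinates.

### C. An Ideal Run

We strengthen the protocol in two ways. All uploads are visible to all devices. In addition, the $\tau$ calls preceding an upload in round $t$ take place in a *query phase* immediately before the uploads of that round. Every protocol of Section II can be simulated in this form. There are at most $Q=K\tau T$ calls.

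Define an *ideal run* with the same randomness and a stage counter $j$, initially 1.

- In stage $j\le M$, a call is answered from the noisy version of (18), with $z_i$ replaced by 0 and lock $i$ deleted for all $i\ge j$.
- If device $h_j$ queries a point with $\|y-u_j\|<2\rho$, the true gradient of lock $j$ is added to its answer. Stage $j$ then ends and the counter increases.
- After stage $M$, all answers are the true ones.

Call a point chosen in stage $j$ *clean* if $z_i<1$ for all $i\ge j$. Near a clean point, $\varphi(z_i)$ and $\psi(z_i)$ vanish for $i\ge j$, and $W_i$ vanishes for $i>j$. Lock $j$ has zero gradient unless $\|y-u_j\|<2\rho$. The ideal and true answers therefore agree at clean points.

Consider a given call, or the output. The event that its point is chosen in stage $j$, and the point itself on this event, do not depend on $e_j,\dots,e_M$. Given $e_1,\dots,e_{j-1}$ and all randomness other than the orthonormal system, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$.

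For a uniform unit vector $e$ in dimension $d'$ and a fixed unit vector $u$, the standard cap bound is $\mathbb P(\langle e,u\rangle\ge s)\le e^{-d's^2/2}$. Since $\|p\|<R$, a union bound and (5) give
$$\mathbb P(\text{some query or the output is not clean})\le(Q+1)Me^{-d/(4R^2)}\le\frac18. \tag{20}$$

### D. Progress of the Ideal Run

Call an interval *weakly complete* if
$$\sum_k4^{-\Lambda B_k}\le\frac14\qquad\text{and}\qquad\sum_k\frac{\sigma^2}{K^2\varepsilon n_k}\le\frac\Lambda4.$$
The first condition forces every device to participate. A union of $\Lambda$ consecutive weakly complete intervals is complete: apply the arithmetic–geometric mean inequality to the first sum and the second inequality in (8) to the other. Closing weakly complete intervals greedily therefore produces $N'<\Lambda(1+N_\varepsilon)$ of them.

Remove the last round of each of these intervals. The remaining rounds form at most $N'+1$ intervals, none of which is weakly complete. Call each of them a *segment*. Also call the query phase of each removed round a segment; it contains no uploads. Every oracle call lies in one of these at most $2N'+1$ segments.

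Let $b_k$ and $n_k$ count the bits and calls of device $k$ in a segment. Each segment has at least one of the following properties.

- **(P1)** $\sum_k4^{-\Lambda b_k/J}>1/4$. We then choose $h\in\{1,2\}$ with the smaller summand, so that $\sum_{k\ne h}4^{-\Lambda b_k/J}>1/8$.
- **(P2)** All $n_k\ge1$ and $\sum_ka^2/n_k>\Lambda/(4C_2)\ge1$. If (P1) fails, we choose $h=1$.

**Lemma 4.** *The expected number of stages that end in a given segment is at most 4.*

*Proof:* Say that stage $j$ starts in the segment if stage $j-1$ ends there. Fix $j$ with $h_j=h$. Condition on all randomness except the key, shares, and noise vectors of index $j$. This determines the ideal run up to the start of stage $j$, and the variables of index $j$ keep their prior law.

Suppose that stage $j$ starts in the segment. Continue to the end of the segment with the counter frozen and lock $j$ never added. This continuation has the same query points as the ideal run, up to and including the query that ends stage $j$. So the stage ends in the segment only if the list of the holder's points $\sqrt d\,y$ in the continuation succeeds in the sense of Appendix B.

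Under (P1), condition also on the noise vectors of index $j$. Each device's bits and queries are then functions of its share and of the earlier bits, so Lemma 2(a) applies. Under (P2), the continuation depends on the shares only through their noisy copies, so Lemma 2(b) applies. In both cases, stage $j$ ends in the segment with conditional probability at most $1/2$.

Let $Y$ count the stages with holder $h$ that both start and end in the segment. At most $Y+1$ stages with holder $h$ start there. Hence $\mathbb EY\le(\mathbb EY+1)/2$, that is, $\mathbb EY\le1$.

At most one stage ends in the segment without starting there, and the holders alternate. Thus at most $2Y+2$ stages end in the segment. ∎

The expected total number of completed stages is therefore at most
$$4(2N'+1)\le8\Lambda(1+N_\varepsilon)=M/8.$$
By Markov's inequality, all $M$ stages end with probability at most $1/8$.

Combine this with (20) and the bound on $\mathbb P(\mathcal E^c)$. With probability at least $1/2$, the event $\mathcal E$ holds, all points are clean, and the counter is at most $M$. The true run then equals the ideal run, and its output has $z_M<1$. Lemma 3(iii) gives
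$$\mathbb E\big[\|\nabla F(\hat w)\|^2\,\mathbf1_{\mathcal E}\big]\ge\frac{\varsigma^2c_2^2}2=\varepsilon.$$
Hence some realization of the directions and shares in $\mathcal E$ has expected error at least $\varepsilon=c_0\mathcal R$. By part B, it satisfies Assumptions 1 and 2. ∎
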